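# The Number of Snapshots Needed to Learn a Continuous Data Stream Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

Picture a camera that may take only a few photographs of a scene it must predict forever. Devulapalli and Hanneke formalized this task, showed that the Littlestone dimension characterizes the concept classes learnable in their update-and-deploy setting, and asked whether some dimension does the same for pattern classes. We show that their characterization has no such extension. We construct an explicit class of piecewise-constant streams with binary labels. If the continuum has size $\aleph_n$, then $n+2$ snapshots learn the class with arbitrarily small error, while $n+1$ snapshots leave an infinite mistake-bound. If the continuum exceeds $\aleph_\omega$, the class is unlearnable at every querying rate. Its learnability is therefore independent of ZFC, in both the update-and-deploy and the blind-prediction settings. We also show that, under the axiom of constructibility, no cardinal bounds the size of a subclass witnessing unlearnability, whereas any strongly compact cardinal is such a bound. Even for countable classes, no infinite shattered object characterizes unlearnability. Finally, we show that discrete streams do have finite certificates, although the query-learning distance proposed for them can be finite when the optimal mistake-bound is infinite.

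## 1 Introduction

### 1.1 Two Motivating Examples

Suppose you operate a camera at a river crossing. During the first hour, a herd of $m$ tagged animals files past, each in view for $1/m$ of the hour. During the last $1/m$ of the second hour, the herder walks by holding the route for the coming journey. You need a photograph of the route, and you don't know $m$. Missing it costs about $\sqrt m$.

If the tags are distinct positive integers, two photographs will do. Photograph a random animal, read its tag $J$, and take the second photograph at time $2-1/J^4$. You miss the herder only if $J<m^{1/4}$, which has probability at most $m^{-3/4}$. Your expected cost is at most $1$, whatever the herd.

The next season, the tags are distinct real numbers in $[0,1]$. How many photographs keep your expected cost bounded now? Three suffice if and only if the continuum hypothesis holds. It is also consistent with the usual axioms of mathematics that no number suffices.

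### 1.2 The Search for a Dimension

Both examples fit the model of Devulapalli and Hanneke [1]. An oblivious adversary fixes a stream $(X_t,Y_t)_{t\ge0}$. A learner queries it at times of its choosing and pays the total length of time during which its predictions are wrong. In the *update-and-deploy* setting, the deployed predictor sees the current instance. In the *blind-prediction* setting, it does not.

**Concept Classes.** For streams labeled by a concept class, [1] determines learnability with a linear querying strategy. In the update-and-deploy setting, it is equivalent to finite Littlestone dimension. In the blind-prediction setting, it fails as soon as one concept is non-constant.

**Pattern Classes.** A pattern class is an arbitrary set of streams. In [1, Section 1.2] it is asked which pattern classes are learnable and whether a natural dimension identifies them. A theory for discrete streams is offered there as a first step. We study how far this program can go.

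### 1.3 Our Contributions

1. **The Exact Number of Snapshots for One Class.** We turn the second example into a pattern class $\mathcal P^*$ and compute its query complexity in both settings.

   **Theorem 1.1 (Informal Version).** *If $2^{\aleph_0}=\aleph_n$ with $n$ finite, the least number of queries giving a finite mistake-bound on $\mathcal P^*$ is $n+2$. If $2^{\aleph_0}>\aleph_\omega$, no querying rate gives a finite mistake-bound.*

2. **Certificates of Unlearnability.** An infinite VC or Littlestone dimension is always witnessed by a countable subclass. For snapshots, ZFC cannot prove any bound on the size of a witness.

   **Theorem 1.2 (Informal Version).** *Some unlearnable class has only learnable subclasses of size below $\aleph_\omega$. Under the axiom of constructibility, $\aleph_\omega$ can be replaced by any cardinal. It cannot be replaced by a strongly compact cardinal.*

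3. **Countable Classes.** The learner in Theorem 1.1 uses the axiom of choice. A different obstruction remains when the class and the instance space are countable and no measurability question arises.

   **Theorem 1.3 (Informal Version).** *Unlearnability of countable pattern classes is not an analytic property. In particular, it is not equivalent to the existence of an infinite shattered tree.*

4. **Discrete Data Streams.** In discrete time, the optimal mistake-bound is determined by finite subclasses and finite horizons. However, three periodic patterns show that it differs from the query-learning distance, contrary to [1, Theorem 1.3].

### 1.4 Related Work

The Littlestone dimension comes from [2], infinite Littlestone trees from [3], and pattern classes from [4]. We know of no earlier answer to the question of [1] for continuous streams.

The closest precedent for Theorem 1.1 is the work of Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [5]. Their problem of estimating the maximum is learnable over $[0,1]$ exactly when $2^{\aleph_0}<\aleph_\omega$. Hart [6] connected this result to a theorem of Kuratowski [7] and showed that Borel learners fail. Independence has since been proved for class-ratio learning [8], bandit learning [9] and proper multiclass learning [10]. Ben-David, Mansouri and Mehrotra [11] proved it for deterministic proper positive-only learning, by coloring samples according to the learner's behavior and applying a partition theorem.

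Our upper bound uses the induction on alephs from [5, 7]. Our lower bound, like that of [11], colors tuples by the learner's behavior. Snapshots add two difficulties. First, the learner chooses adaptively where to look, so its observations are not independent samples. Second, learnability means a *finite* mistake-bound, so a constant gap in success probability is not enough. We need a task whose failure probability vanishes with a fixed number of samples and stays bounded below with one sample fewer. A transfinite version of the German tank problem [12] provides it.

Theorem 1.2 uses Rinot's graphs with large chromatic gaps [13] and a standard ultrafilter argument. We know of no earlier result relating the size of certificates of unlearnability to strong compactness. Other obstructions to dimensions appear in [14], and a compactness theorem for transductive learning appears in [15].

## 2 Learning Frameworks

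### 2.1 Basic Definitions

Throughout, $\mathbb N=\{1,2,\dots\}$ and $\mathcal Y=\{0,1\}$. A *stream* assigns a pair $(X_t,Y_t)\in\mathcal X\times\mathcal Y$ to each $t\ge0$. It is a *step stream* if $[0,\infty)$ splits into finitely many intervals on which it is constant. A *pattern class* is a set of streams.

We write $\aleph_0<\aleph_1<\cdots$ for the first infinite cardinals, $\aleph_\omega$ for their supremum, and $\mathfrak c=2^{\aleph_0}$. If ZFC is consistent, it remains so after adding any one of the following [16, Chapters 13–15]: $\mathfrak c=\aleph_n$ for a given $n\in\mathbb N$; $\mathfrak c=\aleph_{\omega+1}$; or the axiom of constructibility.

### 2.2 Update-and-Deploy Setting

A learner $\mathcal A$ draws a seed $\rho$ uniformly from $[0,1]$. For each history of answers $h\in(\mathcal X\times\mathcal Y)^*$, it specifies:

1. the time $\tau_h(\rho)\in[0,\infty]$ of its next query, where $\infty$ means that it stops querying;
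2. a predictor $f_h(\rho,x,t)\in\mathcal Y$.

Query times increase: $\tau_{hz}(\rho)\ge\tau_h(\rho)$ for every answer $z$, strictly unless $\tau_h(\rho)=\infty$. For fixed $h$ and $x$, the functions $\tau_h$ and $f_h(\cdot,x,\cdot)$ are measurable. As in [1], the dependence on the data is unrestricted.

A run starts from the empty history. At time $t=\tau_h(\rho)$, the pair $(X_t,Y_t)$ is appended to $h$. The prediction at time $t$ is $\hat Y_t=f_h(\rho,X_t,t)$, where $h$ lists the answers received before $t$. If there were infinitely many, we set $\hat Y_t=0$. Past query times can be recomputed from $\rho$ and $h$.

### 2.3 Blind-Prediction Setting

A learner is *blind* if $f_h(\rho,x,t)$ does not depend on $x$. The learners we design are blind, and our lower bounds hold for all learners. Our results therefore apply to both settings.

### 2.4 Integral Mistake-Bounds

For a learner $\mathcal A$ and a class $\mathcal P$, let

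$$
MB_{\mathcal P}(\mathcal A)=\sup_{P\in\mathcal P}\mathbb E\int_0^\infty \mathbf 1[\hat Y_t\ne Y_t]\,dt,
\qquad
Q_{\mathcal A}(t)=\sup_{P\in\mathcal P}\mathbb E\,[\text{number of queries before }t].
$$

Counting queries in expectation only strengthens our lower bounds. A step stream produces countably many histories, so these expectations are well defined on it. All continuous streams we construct are step streams. For other streams, an undefined expectation counts as infinite.

**Definition 2.1.** A class $\mathcal P$ is *learnable* in a given setting if some learner for that setting has $MB_{\mathcal P}(\mathcal A)<\infty$ and $Q_{\mathcal A}(t)=O(t)$ as $t\to\infty$. It is *strongly unlearnable* if $MB_{\mathcal P}(\mathcal A)=\infty$ for every learner such that $Q_{\mathcal A}(t)<\infty$ for all $t$.

The first notion is [1, Definition 3.1] applied to pattern classes.

## 3 Blind-Prediction Setting: Learning Herds from Continuous Data Streams

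### 3.1 Locked Streams

As in the example of [1, Section 4.2], our streams briefly display an instance that describes their future.

A *key* is a triple $(T,L,w)$, where $T,L\in\mathbb N$ and $w$ is a non-empty binary word. Let $K$ be the countable set of keys. Given a set $V$ of *tags*, put $\mathcal X=V\sqcup K\sqcup\{\bot\}$.

A *prelude* of length $T$ is a step function $\pi:[0,T)\to V\sqcup\{\bot,\star\}$, and its *window* is $\pi^{-1}(\star)$. The *locked stream* $P(\pi,L,w)$ has three parts.

1. On $[0,T)$, the label is $0$. The instance is the key $(T,L,w)$ in the window and $\pi(t)$ elsewhere.
2. The interval $[T,T+L)$ is cut into $|w|$ equal half-open *cells*. On cell $j$, the stream equals $(\bot,w_j)$.
3. From time $T+L$ on, the stream equals $(\bot,0)$.

A learner that reads the key can predict every label. A learner that always predicts $0$ has error at most $L$.

**The Herd Class.** Let $\Gamma$ be a graph on $V$. A *herd* is a sequence $v=(v_1,\dots,v_m)$, $m\ge1$, of distinct vertices forming a clique. Its prelude has length $2$ and is given by

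$$
\pi_v(t)=\begin{cases}
v_i & \text{if } (i-1)/m\le t<i/m,\quad 1\le i\le m,\\
\bot & \text{if } 1\le t<2-1/m,\\
\star & \text{if } 2-1/m\le t<2.
\end{cases}
$$

The class $\mathcal P[\Gamma]$ consists of the streams $P(\pi_v,\lfloor\sqrt m\rfloor,w)$ over all herds $v$ and all words $w$. When $\Gamma$ is the complete graph on $V$, we write $\mathcal P[V]$. Other graphs are needed only for Theorem 5.2(b).

Our main example is $\mathcal P^*=\mathcal P[\,[0,1]\,]$. Identifying $K\cup\{\bot\}$ with the negative integers makes all of its instances real numbers.

### 3.2 Herds with $\aleph_n$ Possible Tags are Learnable

> **Question:** Can a fixed number of tags give an upper bound on the size of the herd, with a failure probability that vanishes as the herd grows?

With integer tags this worked because few animals carry small tags. We arrange the same property for sets of $n+1$ tags.

**Lemma 3.1.** *Let $n\ge0$ and $|D|\le\aleph_n$. There is a map $g$ from the $(n+1)$-element subsets of $D$ to $\mathbb N$ with the following property. For every finite non-empty $S\subseteq D$ and every $j\in\mathbb N$, at most $|S|^n$ subsets of $S$ are mapped to $j$.*

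*Proof.* For $n=0$, take an injection. For $n\ge1$, well-order $D$ so that every $b\in D$ has at most $\aleph_{n-1}$ predecessors. By induction, choose a map $g_b$ on the $n$-element sets of predecessors of $b$. Put $g(A)=g_b(A\setminus\{b\})$, where $b=\max A$.

A set $A\subseteq S$ with $g(A)=j$ has at most $|S|$ possible maxima $b$. For each of them, there are at most $|S|^{n-1}$ choices of $A\setminus\{b\}$. ∎

Let $\chi:V\to D$ be a proper coloring of $\Gamma$ with $|D|\le\aleph_n$, and take $g$ from Lemma 3.1. For a complete graph, $\chi$ can be the identity.

> **Algorithm 1: Herd Sampler$(\chi,g,m_0)$**
>
> **Require:** $m_0\in\mathbb N$.
>
> 1. Draw $k=n+1$ independent uniform times in $[0,1)$, which are almost surely distinct. Query them in increasing order.
> 2. If the answers show tags with $k$ distinct colors, let $J$ be the value of $g$ on this set of colors. Otherwise let $J=1$.
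> 3. Query at time $2-1/\max\{J^4,m_0\}$.
> 4. Predict $0$ before time $2$. Afterwards, follow the key if step 3 returned one, and predict $0$ if it did not.

**Theorem 3.2.** *Suppose $\Gamma$ has chromatic number at most $\aleph_n$, where $n\ge0$ is finite. For every $\varepsilon>0$, some blind learner $\mathcal A$ makes $n+2$ queries and has $MB_{\mathcal P[\Gamma]}(\mathcal A)\le\varepsilon$.*

*Proof.* Run Algorithm 1 on a herd of size $m$. The error is zero if the last query lands in the window. It misses only when both $m_0<m$ and $J<m^{1/4}$.

The herd is a clique, so its colors form a set $S$ of size $m$. Up to order, the observed colors are $k$ independent uniform draws from $S$. They contain a repetition with probability at most $\binom k2/m$.

By Lemma 3.1, at most $m^{1/4}m^{k-1}$ of the $k$-element subsets of $S$ have $g<m^{1/4}$. Each is drawn with probability $k!/m^k$. Hence

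$$
\Pr[J<m^{1/4}]\le \binom k2 m^{-1}+k!\,m^{-3/4}\le 2\,k!\,m^{-3/4}.
$$

A miss costs at most $\sqrt m$ and requires $m>m_0$. The expected error is therefore at most $2\,k!\,m_0^{-1/4}$, which is at most $\varepsilon$ for large $m_0$. ∎

## 4 Update-and-Deploy Setting: Matching Lower Bounds

### 4.1 It's Impossible to Save a Snapshot

> **Question:** Can an adaptive learner, whose predictor also sees the current instance, use fewer queries than Algorithm 1?

We answer this in three steps. We show that missing the key is costly, find large sets of tags on which a given coloring is constant, and use those tags to mislead the learner.

On a locked stream, no answer involves $w$ until the learner queries in the window or reaches time $T$. So whether the window is hit, and by which query first, depends only on $\rho$ and $\pi$.

**Lemma 4.1.** *Let $\pi$ be a random prelude of length $T$, independent of the seed and taking finitely many values. Suppose that $P(\pi,L,w)\in\mathcal P$ for all these values and all $w$, and that $Q_{\mathcal A}(T+L)<\infty$. If $\mathcal A$ makes no query in the window with probability $p$, then $MB_{\mathcal P}(\mathcal A)\ge pL/2$.*

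*Proof.* Draw $w$ uniformly from $\{0,1\}^\ell$, independently of $(\rho,\pi)$. Let $E$ be the event that no query falls in the window. Let $U_j$ be the event that $E$ holds and no query falls in cell $j$.

On $E$, the answers received before cell $j$ are determined by $(\rho,\pi,w_1,\dots,w_{j-1})$. These variables therefore determine whether $U_j$ holds. When it holds, they also determine all predictions on cell $j$, because the instance there is $\bot$. Since $w_j$ is an independent fair bit, the expected error on cell $j$ is at least $\Pr[U_j]\,L/(2\ell)$.

Each query falls in at most one cell, so $\sum_j\Pr[U_j]\ge p\ell-Q_{\mathcal A}(T+L)$. Thus

$$
MB_{\mathcal P}(\mathcal A)\ge\frac L2\left(p-\frac{Q_{\mathcal A}(T+L)}{\ell}\right).
$$

Let $\ell\to\infty$. ∎

**Definition 4.2.** A graph on $V$ is *$r$-rich* if for every $C:V^r\to\mathbb N$ there is an $N$ with the following property. For every $s$, there are disjoint $s$-element sets $A_1,\dots,A_r$ whose union is a clique and such that $C=N$ on $A_1\times\dots\times A_r$.

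A set of vertices is *$\lambda$-indivisible* if, whenever it is colored with at most $\lambda$ colors, a single color class contains arbitrarily large finite cliques.

For complete graphs, the next lemma is a known polarized partition relation, of the kind studied in [17]. We include the proof in the generality we need.

**Lemma 4.3.** *Let $W_1,\dots,W_r$ be disjoint infinite sets of vertices, with all edges present between different sets. Suppose $W_1$ is $\aleph_0$-indivisible and each $W_{i+1}$ is $|W_1\cup\dots\cup W_i|$-indivisible. Then the graph is $r$-rich. In particular, a complete graph with at least $\aleph_r$ vertices is $r$-rich.*

*Proof.* Call $A_1\times\dots\times A_r$ an *$s$-box* if each $A_i\subseteq W_i$ is a clique of size $s$. We prove by induction on $r$ that every $C:W_1\times\dots\times W_r\to\mathbb N$ has a color $N$ with monochromatic $s$-boxes for all $s$. For $r=1$, this is the assumption.

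Let $r>1$, and suppose that for each $N$ there is an $s(N)$ such that no $s(N)$-box has color $N$. For each $b\in W_r$, apply the induction hypothesis to $C(\cdot,b)$. It gives a color $N_b$ and an $s(N_b)$-box $B_b$ in the first $r-1$ coordinates on which $C(\cdot,b)=N_b$.

The pair $(N_b,B_b)$ takes at most $|W_1\cup\dots\cup W_{r-1}|$ values. By indivisibility, some value $(N,B)$ is taken on a clique $A_r\subseteq W_r$ of size $s(N)$. Then $B\times A_r$ is an $s(N)$-box of color $N$, a contradiction.

For a complete graph, choose $|W_i|=\aleph_i$. Every coloring of $W_i$ with $\aleph_{i-1}$ colors has an infinite color class. ∎

The next lemma handles adaptivity. We rehearse the learner on each tuple of tags and record the finest time scale it uses. We then build a herd that moves on a finer scale.

**Lemma 4.4.** *Let $\Gamma$ be $r$-rich, let $1\le k\le r$, and let $\mathcal A$ be any learner. For arbitrarily large $m$, there is a clique of size $m$ with the following property. If $v$ is a uniformly random ordering of the clique, then none of the first $k+1$ queries falls in the window of $\pi_v$ with probability at least*

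$$
\frac12\prod_{i=0}^{k-1}\left(1-\frac ir\right).
$$

*Proof.* **Rehearsals.** Fix $u\in V^k$ and a seed $\rho$. Run $\mathcal A$, answering its $i$th query, for $i\le k$, with $(u_i,0)$ if its time is below $1$ and with $(\bot,0)$ otherwise. This defines query times $t_1,\dots,t_{k+1}$, possibly infinite. The time $t_i$ depends only on $\rho$ and $u_1,\dots,u_{i-1}$.

Call $(\rho,u)$ *$N$-tame* if those $t_i$ that are below $2$, together with the number $2$, are pairwise more than $1/N$ apart. Finite query times strictly increase, so every pair is $N$-tame for all large $N$. We may therefore define

$$
c(u)=\min\{N\in\mathbb N:\ \Pr_\rho[(\rho,u)\text{ is }N\text{-tame}]\ge1/2\}.
$$

**The clique.** For $a\in V^r$, let $C(a)$ be the maximum of $c(a_{i_1},\dots,a_{i_k})$ over all sequences of distinct indices $i_1,\dots,i_k$. Take $N$ from the definition of richness. For any $s\ge N$, take the corresponding sets $A_1,\dots,A_r$. Their union is our clique, and its size is $m=rs\ge N$.

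Let $R$ be the set of $k$-tuples whose entries come from $k$ different sets $A_i$. Then

$$
|R|=m^k\prod_{i=0}^{k-1}(1-i/r).
$$

The entries of any $u\in R$ occur together in a point of $A_1\times\dots\times A_r$, so $c(u)\le N$. Hence $(\rho,u)$ is $N$-tame with probability at least $1/2$.

**Realizing a rehearsal.** Fix $\rho$ and a tuple $u\in R$ such that $(\rho,u)$ is $N$-tame. Define positions $p_1,\dots,p_k\in\{1,\dots,m\}$ in order. If $t_i<1$, let $p_i=\lfloor mt_i\rfloor+1$. Otherwise let $p_i$ be the least position not yet used.

The times below $1$ come first and are more than $1/m$ apart, so the positions are distinct. The event

$$
E_u=\{v_{p_i}=u_i\text{ for all }i\le k\}
$$

therefore has probability $(m-k)!/m!\ge m^{-k}$ over the choice of $v$.

On $E_u$, the first $k+1$ queries of the real run follow the rehearsal until time $2$, by induction on $i$. Indeed, for $i\le k$, a query at $t_i<1$ returns $(v_{p_i},0)=(u_i,0)$. A query at $t_i\in[1,2)$ satisfies $t_i<2-1/N\le2-1/m$, so it returns $(\bot,0)$. The same inequality keeps $t_{k+1}$ out of the window. So none of the first $k+1$ queries hits it.

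**Summing.** For fixed $\rho$, the events $E_u$ for distinct tame tuples are disjoint. If $u$ and $u'$ first differ at index $i$, they give the same position $p_i$, and $v_{p_i}$ cannot equal both $u_i$ and $u_i'$. The required probability is thus at least

$$
\sum_{u\in R}m^{-k}\Pr_\rho[(\rho,u)\text{ is }N\text{-tame}]\ \ge\ \frac{|R|}{2m^k}.\qquad∎
$$

**Theorem 4.5.**

*(a) If $\Gamma$ is $n$-rich, where $n\ge1$, then every learner $\mathcal A$ making at most $n+1$ queries has $MB_{\mathcal P[\Gamma]}(\mathcal A)=\infty$.*

*(b) If $\Gamma$ is $r$-rich for every $r$, then $\mathcal P[\Gamma]$ is strongly unlearnable.*

*Proof.* (a) Apply Lemma 4.4 with $k=r=n$. For arbitrarily large $m$, the learner misses the window with probability at least $n!/(2n^n)$. Lemma 4.1 gives

$$
MB_{\mathcal P[\Gamma]}(\mathcal A)\ge\frac{n!}{4n^n}\lfloor\sqrt m\rfloor.
$$

(b) Let $Q_{\mathcal A}$ be finite everywhere. Choose a positive integer $k\ge8Q_{\mathcal A}(2)$, and put $r=k^2$. Then $\prod_{i<k}(1-i/r)\ge1-\binom k2/r\ge1/2$. By Lemma 4.4, the first $k+1$ queries miss the window with probability at least $1/4$.

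By Markov's inequality, more than $k+1$ queries occur before time $2$ with probability at most $1/8$. So all queries miss the window with probability at least $1/8$. Lemma 4.1 gives $MB_{\mathcal P[\Gamma]}(\mathcal A)\ge\lfloor\sqrt m\rfloor/16$ for arbitrarily large $m$. ∎

### 4.2 Learnability is Independent of ZFC

**Theorem 4.6.** *The following hold in both settings.*

*(a) Suppose $\mathfrak c=\aleph_n$ with $n\in\mathbb N$. Then $n+2$ queries achieve an arbitrarily small mistake-bound on $\mathcal P^*$, and every learner making at most $n+1$ queries has an infinite mistake-bound.*

*(b) Suppose $\mathfrak c\ge\aleph_\omega$. Then $\mathcal P^*$ is strongly unlearnable.*

*Proof.* The complete graph on $[0,1]$ has chromatic number $\mathfrak c$. By Lemma 4.3, it is $r$-rich whenever $\aleph_r\le\mathfrak c$. Apply Theorems 3.2 and 4.5. ∎

**Corollary 4.7.** *The class $\mathcal P^*$ is learnable if and only if $\mathfrak c<\aleph_\omega$. It is learnable with three queries if and only if the continuum hypothesis holds. If ZFC is consistent, it neither proves nor refutes that $\mathcal P^*$ is learnable.*

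*Proof.* Combine Theorem 4.6 with the consistency results in Section 2.1. ∎

**Remark 4.8.** As with the problem of [5] (see [6]), the successful learner cannot be Borel in its data. Suppose $\tau_h(\rho)$ is jointly Borel in $(h,\rho)$. Lemma 4.4 applies richness only to one map $C:[0,1]^r\to\mathbb N$, which is then Borel. Some level set $\{C=N\}$ has positive measure.

Given $s$, the Lebesgue density theorem provides disjoint intervals $I_1,\dots,I_r$ in whose product this level set has relative measure above $1-s^{-r}$. Draw $s$ independent uniform points from each interval. By a union bound, they form the required sets $A_i$ with positive probability.

The proof of Theorem 4.5(b) thus shows in ZFC that no Borel learner learns $\mathcal P^*$. Yet Algorithm 1 with $n=0$ is a Borel learner for any given countable subclass. So countable subclasses fail to witness unlearnability for Borel learners too.

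## 5 Both Settings: Dimensions for Continuous and Discrete Data Streams

### 5.1 How Large Must a Certificate Be?

If a class has infinite VC dimension, infinite Littlestone dimension, or an infinite Littlestone tree, then so does one of its countable subclasses. One might hope to characterize pattern classes by allowing larger shattered objects.

**Definition 5.1.** An infinite cardinal $\kappa$ *bounds certificates* if every unlearnable pattern class with binary labels has an unlearnable subclass of size at most $\kappa$.

Suppose unlearnability were equivalent to containing some configuration of at most $\kappa$ streams. Then $\kappa$ would bound certificates, however complicated the configuration.

> **Question:** Does any cardinal bound certificates?

**Theorem 5.2.** *The following hold in both settings.*

*(a) There is a strongly unlearnable class all of whose subclasses of size less than $\aleph_\omega$ are learnable.*

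*(b) Assume the axiom of constructibility. For every infinite $\kappa$, there is a strongly unlearnable class all of whose subclasses of size at most $\kappa$ are learnable with three queries and arbitrarily small error. So no cardinal bounds certificates.*

*(c) If $\kappa$ is strongly compact and all subclasses of $\mathcal P$ of size less than $\kappa$ are learnable, then $\mathcal P$ is learnable. So $\kappa$ bounds certificates.*

The proof is in Appendix A.1. Part (a) excludes, in ZFC, every dimension whose infinitude is witnessed by countably many streams. Part (c) shows that (b) cannot be proved in ZFC alone, unless strongly compact cardinals are inconsistent.

### 5.2 Do Countable Classes Fare Better?

Theorem 5.2 says nothing about countable classes, which are their own certificates. For these, we ask whether unlearnability has a witness that can be checked.

The subclasses of a countable class $\mathcal S$ form a Cantor space $2^{\mathcal S}$. A property of $\mathcal P\subseteq\mathcal S$ is *analytic* if it says that there exists $z\in\mathbb N^{\mathbb N}$ such that $(\mathcal P,z)$ satisfies a Borel condition. Over a countable instance space, $z$ can encode a sequence of shattered sets or an infinite shattered tree. So the three obstructions named in Section 5.1 are analytic.

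**Theorem 5.3.** *There is a countable class $\mathcal S$ of step streams, over a countable instance space, whose unlearnable subclasses do not form an analytic subset of $2^{\mathcal S}$. This holds in both settings.*

The proof is in Appendix A.2. The successful learners in it are deterministic and non-adaptive.

### 5.3 Discrete Data Streams Have Finite Certificates

Our constructions use windows that shrink toward a deadline, which cannot happen in discrete time. Following [1, Appendix B], let $M_Q(\mathcal P)$ be the optimal mistake-bound for a discrete pattern class under blind prediction with at most $Q$ queries. Let $M_Q^T(\mathcal P)$ be the same quantity when only the first $T$ rounds are counted.

**Lemma 5.4.** *For deterministic learners, and likewise for randomized learners,*

$$
M_Q(\mathcal P)=\sup\{M_Q^T(\mathcal F):\ \mathcal F\subseteq\mathcal P\text{ finite},\ T\in\mathbb N\}.
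$$

So the discrete problem is governed by finite certificates, and by Theorem 5.2 no such description carries over to continuous time. The particular formula $M_Q(\mathcal P)=QLD(\mathcal P,Q)$ of [1, Theorem 1.3] does, however, need correction.

**Lemma 5.5.** *There is a class $\mathcal P$ of three discrete patterns with $QLD(\mathcal P,1)\le2$ and deterministic mistake-bound $M_1(\mathcal P)=\infty$.*

Both lemmas are proved in Appendix B.

## A Proofs for Continuous Data Streams

### A.1 Proof of Theorem 5.2

*Proof of (a).* Take $|V|=\aleph_\omega$. By Lemma 4.3 and Theorem 4.5(b), $\mathcal P[V]$ is strongly unlearnable. A subclass of size at most $\aleph_n$ uses at most $\aleph_n$ tags, so Theorem 3.2 applies to it. ∎

For (b), we use the following result.

**Theorem A.1 (Rinot [13]).** *If $0^\sharp$ does not exist, then for every singular strong limit cardinal $\lambda$ there is a graph of size and chromatic number $\lambda^+$ whose subgraphs of size at most $\lambda$ all have countable chromatic number.*

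The axiom of constructibility implies that $0^\sharp$ does not exist and that $\mathfrak c=\aleph_1$ [16]. Singular strong limit cardinals exist above every cardinal.

A graph of large chromatic number need not contain large cliques, so we must create them. For a graph $G$, let $G^{\mathbb N}$ be the graph whose vertices are the infinite sequences of vertices of $G$. Two sequences are adjacent if their entries at the first index where they differ are adjacent in $G$.

**Lemma A.2.** *If $G$ has chromatic number greater than $\lambda$, then the vertex set of $G^{\mathbb N}$ is $\lambda$-indivisible.*

*Proof.* Suppose $G^{\mathbb N}$ is colored with $\lambda$ colors so that each color class has bounded clique size. For a color $\alpha$ and a finite sequence $\sigma$, let $q_\alpha(\sigma)<\infty$ be the largest size of a clique of color $\alpha$ consisting of extensions of $\sigma$.

If $x$ and $y$ are adjacent in $G$, every extension of $\sigma x$ is adjacent to every extension of $\sigma y$. Hence

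$$
q_\alpha(\sigma)\ge q_\alpha(\sigma x)+q_\alpha(\sigma y).
$$

It follows that $\{x:q_\alpha(\sigma x)>q_\alpha(\sigma)/2\}$ is independent in $G$. These $\lambda$ independent sets cannot cover $G$. So some $x$ satisfies $q_\alpha(\sigma x)\le q_\alpha(\sigma)/2$ for all $\alpha$ at once.

Repeating this choice from the empty sequence produces a vertex $z$ of $G^{\mathbb N}$. If $\alpha$ is its color, then $1\le q_\alpha(z_1\cdots z_j)\le2^{-j}q_\alpha(\varnothing)$ for all $j$, a contradiction. ∎

*Proof of (b).* We define disjoint vertex sets $W_1,W_2,\dots$ recursively. Choose a singular strong limit cardinal $\lambda_i\ge\kappa+|W_1\cup\dots\cup W_{i-1}|$. Let $G_i$ be the graph given by Theorem A.1 for $\lambda_i$, and let $W_i$ carry a copy of $G_i^{\mathbb N}$. Form $\Gamma$ by adding all edges between different sets $W_i$.

By Lemmas A.2 and 4.3, $\Gamma$ is $r$-rich for every $r$. So $\mathcal P[\Gamma]$ is strongly unlearnable by Theorem 4.5(b).

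A subclass of size at most $\kappa$ is contained in $\mathcal P[\Gamma']$ for an induced subgraph $\Gamma'$ with at most $\kappa$ vertices. For each $i$, the vertices of $\Gamma'$ in $W_i$ use at most $\kappa\le\lambda_i$ vertices of $G_i$ as entries. Those entries have a proper coloring $\chi_i$ with values in $\mathbb N$.

Color $z\in W_i$ by the sequence $(i,\chi_i(z_1),\chi_i(z_2),\dots)$. This is a proper coloring of $\Gamma'$ with at most $\mathfrak c=\aleph_1$ colors. Apply Theorem 3.2 with $n=1$. ∎

*Proof of (c).* A strongly compact cardinal $\kappa$ is regular and uncountable, and every $\kappa$-complete filter extends to a $\kappa$-complete ultrafilter. Such a cardinal is inaccessible, so $2^{\mathfrak c}<\kappa$ [16].

Let $I$ be the family of subclasses $S\subseteq\mathcal P$ with $|S|<\kappa$. For each $S\in I$, choose a learner $\mathcal A^S$ and an integer $B_S$ such that, on $S$, its mistake-bound is at most $B_S$ and $Q_{\mathcal A^S}(t)\le B_S(1+t)$ for all $t$.

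The sets $\{S\in I:P\in S\}$, for $P\in\mathcal P$, generate a proper $\kappa$-complete filter. Extend it to a $\kappa$-complete ultrafilter $\mathcal U$. Any function on $I$ with fewer than $\kappa$ values is constant on a member of $\mathcal U$.

Apply this to the maps sending $S$ to $B_S$, to $\tau_h^S$, and to $f_h^S(\cdot,x,\cdot)$, for each fixed $h$ and $x$. Each map takes at most $2^{\mathfrak c}$ values. Call the resulting constant values $B$, $\tau_h$ and $f_h(\cdot,x,\cdot)$. Every requirement in Sections 2.2 and 2.3 involves at most two of these objects, so it is inherited. We obtain a learner $\mathcal A$ for the same setting.

Fix $P\in\mathcal P$. It takes at most $\mathfrak c$ values, so at most $\mathfrak c$ pairs $(h,x)$ can be formed from them. By $\kappa$-completeness, there is an $S\ni P$ such that $B_S=B$ and $\mathcal A^S$ agrees with $\mathcal A$ on all these pairs. The two learners have identical runs on $P$ for every seed. Hence $MB_{\mathcal P}(\mathcal A)\le B$ and $Q_{\mathcal A}(t)\le B(1+t)$. ∎

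### A.2 Proof of Theorem 5.3

*Proof.* We use no tags. For $j\in\mathbb N$ and $a\in\mathbb N^j$, let $\pi_a$ be the prelude of length $j$ that equals $\star$ on

$$
\bigcup_{i=1}^j\Big[\,i-\frac1{a_i+1},\ i\Big)
$$

and $\bot$ elsewhere. Let $\mathcal S$ consist of all streams $P(\pi_a,j,w)$ together with the *blank stream*, which is constantly $(\bot,0)$.

A *tree* $\mathcal T$ is a prefix-closed set of finite sequences from $\mathbb N$. Call $a\in\mathbb N^j$ *low* for $\mathcal T$ if no $b\in\mathcal T$ of length $j$ satisfies $b_i\le a_i$ for all $i$. Let $\mathcal S_{\mathcal T}$ consist of the blank stream and all $P(\pi_a,j,w)$ with $a$ low. Whether a given $a$ is low depends on finitely many potential nodes, so the map $\mathcal T\mapsto\mathcal S_{\mathcal T}$ is continuous.

Suppose first that $\mathcal T$ has an infinite branch $b$. Query at the times $i-1/b_i$ for $i\in\mathbb N$. Predict $0$ until a key is read, and follow the key afterwards. If $a\in\mathbb N^j$ is low, then $b_i\ge a_i+1$ for some $i\le j$, and the $i$th query lands in the window. This blind learner has zero error on $\mathcal S_{\mathcal T}$ and makes at most $t+1$ queries before time $t$.

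Suppose instead that $\mathcal T$ has no infinite branch. Let $\mathcal A$ be a learner with $Q_{\mathcal A}(t)<\infty$ for all $t$. On the blank stream, it almost surely makes finitely many queries before each time $i$. We can therefore choose $a_i$ so large that, on this stream, it queries in $[i-1/(a_i+1),i)$ with probability at most $2^{-i-1}$.

The nodes of $\mathcal T$ bounded coordinatewise by $(a_1,a_2,\dots)$ form a finitely branching tree without an infinite branch. By König's lemma, this tree is finite. So $a=(a_1,\dots,a_j)$ is low for every large $j$.

The run on $P(\pi_a,j,w)$ makes the same queries as the run on the blank stream until it hits the window or reaches time $j$. It therefore misses the window with probability at least $1/2$. Lemma 4.1 gives $MB_{\mathcal S_{\mathcal T}}(\mathcal A)\ge j/4$ for every large $j$.

Thus $\mathcal S_{\mathcal T}$ is unlearnable exactly when $\mathcal T$ has no infinite branch. The set of trees with an infinite branch is complete analytic [18, Theorem 27.1], so its complement is not analytic. Continuous preimages of analytic sets are analytic, and the theorem follows. ∎

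## B Proofs for Discrete Data Streams

### B.1 Proof of Lemma 5.4

*Proof.* The left side is clearly at least the right side. For the converse, let $M$ be the right side and assume it is finite.

A *state* records the current round, the learner's past actions and the answers received. An *action* consists of a prediction and a decision whether to query. Querying is forbidden once $Q$ queries have been used. A deterministic learner assigns an allowed action to each state. A randomized learner is described by the conditional distribution of its action at each state. In either case, the learners form a product of compact spaces, which is compact by Tychonoff's theorem.

For fixed $P$ and $T$, the expected number of mistakes on $P$ in the first $T$ rounds is a continuous function of finitely many coordinates. So for each $\varepsilon>0$, the learners for which it is at most $M+\varepsilon$ form a closed set. By the definition of $M$, any finitely many of these closed sets intersect. Hence all of them do. A learner in the intersection has mistake-bound at most $M$ on $\mathcal P$. ∎

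### B.2 Proof of Lemma 5.5

*Proof.* Let $\mathcal X$ have one element, and let $\mathcal P$ consist of the label sequences

$$
100\,100\,100\cdots,\qquad 010\,010\,010\cdots,\qquad 001\,001\,001\cdots.
$$

Whichever round a deterministic learner queries, two of the patterns have label $0$ there. The learner makes identical predictions on these two patterns, as it also does if it never queries. They differ infinitely often, so it makes infinitely many mistakes on one of them. Thus $M_1(\mathcal P)=\infty$.

Now evaluate [1, Eqs. (1)–(3)] on the query tree whose single query is in round $4$, predicting $\hat{\mathbf y}=000$ for the first three rounds. Every realizable prefix $\mathbf y$ has $|\hat{\mathbf y}-\mathbf y|=1$. The recursion then passes to the subclasses consistent with both $\mathbf y$ and the queried label.

Each of these subclasses contains at most one pattern, so its blind learning dimension is $0$, with the usual value $0$ for the empty class. The tie rule in Eq. (1) adds at most $1$. Hence $QLD(\mathcal P,1)\le2$. ∎

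The discrepancy arises because the recursion conditions on the labels $\mathbf y$ of unqueried rounds, which the learner never sees. The same conditioning is used in the induction step of [1, Lemma B.4].
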